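\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{{\mathbb R}}
\def\A{{\mathcal A}}
\def\Sym{{\mathcal S}}
\def\Sph{{\mathbb S}}
\def\spn{\operatorname{span}}
\def\conv{\operatorname{conv}}

\begin{document}

\title{Polyak's convexity theorem, Yuan's lemma and S-lemma on subspaces: the half-dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three quadratic forms with a positive definite linear combination have a convex joint numerical range on every subspace of dimension at least three. We ask which dimension replaces three for $r\ge4$ linearly independent forms in $\R^n$ with such a combination. If the forms are generated by one definite form and forms with a common linear factor, the answer is $r$. In every other case it is at least $n/2+1$. Equality holds exactly for Clifford systems other than the Hopf maps. For an arbitrary system, we determine the answer up to an additive error of $r-2$ from the inertia of its members, and both bounds are sharp. As applications, we list for every $3\le k\le n/2+1$ all definite generating systems for which Yuan's lemma, S-lemma and the single-multiplier second-order necessary condition hold in all dimensions at least $k$.
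\end{abstract}

\section{Introduction}

In 1941, Dines \cite{Dines} showed that two real quadratic forms always have a convex joint numerical range. Building on the work of Brickman \cite{Brickman}, Polyak \cite{Polyak} obtained the same conclusion for three forms in at least three variables when some linear combination is positive definite. Such convexity results lie behind Yuan's lemma \cite{Yuan} and S-lemma \cite{PT}.

In nonlinear programming, Yuan's lemma is applied on a part of the critical cone, whose position is unrelated to the Hessian matrices \cite{BT,Haeser}. One therefore needs convexity on arbitrarily placed subspaces. Song and Xia \cite{SX} proved that if a family is generated by three matrices with a positive definite combination, then Yuan's lemma holds on \emph{every} regular cone of dimension at least three. They deduced a second-order necessary condition, and left open whether its assumption can be relaxed. The number three appears twice in their result, once for the generators and once for the cone. This suggests the following question.
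\begin{center}
\it If there are $r\ge4$ generators, how large must the cone be?
\end{center}

Let $\A$ be an $r$-dimensional space of symmetric $n\times n$ matrices that contains a positive definite matrix. We write $\kappa(\A)$ for the dimension from which its joint numerical range is convex on all subspaces. The closest earlier work concerns the largest subspaces. The inequality $\kappa(\A)\le n$ is ordinary hidden convexity. Topological sufficient conditions for it, in terms of the largest eigenvalue, are given by Gutkin, Jonckheere and Karow \cite{GJK}; see also \cite{CDRS}. The inequality $\kappa(\A)\le n-1$ is the hidden hyperplane convexity of Blekherman, Dey and Sun \cite{BDS}. They prove it for one definite form together with forms having a common linear factor, provided that $r\le n-1$ \cite[Theorem 2.8]{BDS}. We call the spans of such systems arrow spaces. A related nonhomogeneous result is due to Beck \cite{Beck}. To our knowledge, the spaces with small $\kappa(\A)$ have not been classified.

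We first prove that, for $r\ge4$,
\[
p(\A)+1\le\kappa(\A)\le p(\A)+r-1,
\]
where $p(\A)$ is the largest number of positive eigenvalues of a member of $\A$ with at least two negative eigenvalues. We then show that $\kappa(\A)=r$ for arrow spaces, while $\kappa(\A)\ge n/2+1$ for all other spaces. Thus, outside one explicit class, a fourth generator raises the required dimension from three to more than half of the whole space. The value $n/2+1$ occurs for every $r\ge4$. Among the spaces that are not arrow spaces, it characterizes Clifford systems, with the complex, quaternionic and octonionic Hopf maps removed. The real Hopf map is the familiar exception $n=2$ in Polyak's theorem.

Section 2 proves the two-sided estimate, and Section 3 gives the classification. In Section 4, we show that $\kappa(\A)$ is the exact threshold for Yuan's lemma and for the second-order necessary condition. Section 5 does the same for S-lemma and treats bilateral constraints. Section 6 concludes the paper.

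{\bf Notations.}
We use $\Sym^n$ for the real symmetric $n\times n$ matrices, $\Sph^{d-1}$ for the unit sphere of $\R^d$, and $\Delta_m$ for the unit simplex of $\R^m$. For $B\in\Sym^n$, put $B[x]=x^TBx$, $B[x,y]=x^TBy$ and $Z(B)=\{x:B[x]=0\}$. Its eigenvalues are $\lambda_1(B)\ge\cdots\ge\lambda_n(B)$, of which $i_+(B)$ are positive and $i_-(B)$ are negative. The restriction of the form to a subspace $V$ is $B|_V$. For a subspace $\A\subseteq\Sym^n$, put $\A|_V=\{B|_V:B\in\A\}$ and $\A x=\{Bx:B\in\A\}$. We call $\dim\A$ the rank of $\A$, and call $\A$ definite if it contains a positive definite matrix. A plane is a two-dimensional subspace. Finally, $a\circ b=(ab^T+ba^T)/2$ is the matrix of the form $(a^Tx)(b^Tx)$.

\section{Polyak's theorem on subspaces}

We recall Polyak's theorem \cite{Polyak} in the form given in \cite{SX}.

\begin{theorem}[Extended Polyak's theorem]\label{th:polyak}
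Let $n\ge3$, and let $B_1,\dots,B_m$ belong to a definite subspace of $\Sym^n$ of rank at most three. Then $\{(B_1[x],\dots,B_m[x]):x\in\R^n\}$ is convex.
\end{theorem}

\begin{definition}
Let $\A\subseteq\Sym^n$ be definite, with basis $B_1,\dots,B_r$. For a subspace $V\subseteq\R^n$, let
\[
\Omega(V)=\{(B_1[x],\dots,B_r[x]):x\in V\}.
\]
The \emph{threshold} $\kappa(\A)$ is the least integer $k\ge2$ such that $\Omega(V)$ is convex whenever $\dim V\ge k$.
\end{definition}

Always $\kappa(\A)\le n+1$, and Theorem \ref{th:polyak} gives $\kappa(\A)\le3$ for $r\le3$. Any two vectors of $V$ lie in a $k$-dimensional subspace of $V$ if $2\le k\le\dim V$. Hence it suffices to test the subspaces of dimension exactly $k$.

The threshold does not depend on the basis and is invariant under congruence. In the proofs we therefore assume that $I\in\A$. For a basis $I,A_1,\dots,A_d$, where $d=r-1$, we write
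\[
A(t)=\sum_{i=1}^dt_iA_i,\quad F(x)=(A_1[x],\dots,A_d[x]),\quad W(V)=\{F(x):x\in V,\ \|x\|=1\}.
\]
Since $\Omega(V)$ is the cone over $\{1\}\times W(V)$, it is convex if and only if $W(V)$ is.

The main result of this section is the following estimate.

\begin{theorem}\label{th:bounds}
Let $\A\subseteq\Sym^n$ be definite of rank $r\ge4$, and let
\[
p(\A)=\max\{i_+(B):B\in\A,\ i_-(B)\ge2\}.
\]
Then $p(\A)+1\le\kappa(\A)\le p(\A)+r-1$.
\end{theorem}

We use two standard facts. One is Weyl's inequality
\begin{equation}\label{eq:weyl}
\lambda_3(B+C)\le\lambda_2(B)+\lambda_2(C).
\end{equation}
The other follows from the sign-changing criterion \cite[Theorem 4.5.1]{BCR}, because a product of two linear forms has rank at most two.

\begin{lemma}\label{le:quadric}
An indefinite quadratic form $B$ of rank at least three is irreducible, and it divides every polynomial that vanishes on $Z(B)$. In particular, $Z(B)$ spans the whole space and is not a finite union of proper algebraic subsets.
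\end{lemma}

The first obstruction to convexity is a dimension count, as in \cite[Remark 2.2]{BDS}.

\begin{lemma}\label{le:count}
If $\A\subseteq\Sym^n$ is definite of rank $r\ge4$, then $p(\A)\ge1$ and $\kappa(\A)\ge\min\{r,n+1\}\ge4$.
\end{lemma}
\begin{proof}
Note that $n\ge3$. Subtracting a multiple of $I$ from a nonscalar member gives a nonsingular indefinite $B\in\A$. One of $\pm B$ shows that $p(\A)\ge1$.

Fix a unit vector $x\in Z(B)$ and a matrix $C\in\A\setminus\spn\{I,B\}$ with $C[x]=0$. By Lemma \ref{le:quadric}, there is $y\in Z(B)$ with $C[y]\ne0$ and $B[x,y]\ne0$. The triples $(M[x],M[y],M[x,y])$ for $M=I,C,B$ are linearly independent. So $\dim\A|_V=3$ for the plane $V=\spn\{x,y\}$.

Whenever $\dim\A|_V<r$, some nonzero $M\in\A$ vanishes on $V$, and adjoining a vector $z$ with $M[z]\ne0$ increases $\dim\A|_V$. Hence, for $k=\min\{r-1,n\}$, there is a $k$-dimensional $V$ with $\dim\A|_V\ge k+1$. The semialgebraic set $\Omega(V)$ has dimension at most $k$, contains $0$, and spans a space of dimension at least $k+1$. It is not convex.
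\end{proof}

The second obstruction is a nonconvex exposed face. Such faces are used as certificates of nonconvexity in \cite{DGVP}.

\begin{lemma}\label{le:face}
Let $B\in\A$, and let $P$ be a plane with $B|_P=0$ and $\dim\A|_P=3$. Then
\[
\kappa(\A)\ge i_+(B)+3-\dim(BP).
\]
\end{lemma}
\begin{proof}
The space $(BP)^\perp$ contains a subspace $V_+$ of dimension at least $i_+(B)-\dim(BP)$ on which $B$ is positive definite. Let $V=P\oplus V_+$. For $x\in P$ and $z\in V_+$ we have $B[x+z]=B[z]$, so $V\cap Z(B)=P$. Hence $\Omega(P)$ is the intersection of $\Omega(V)$ with a linear subspace. But $\Omega(P)$ is linearly isomorphic to the nonconvex set $\{(s^2,st,t^2):s,t\in\R\}$. Therefore $\kappa(\A)>\dim V$.
\end{proof}

The next lemma shows that a fourth generator produces such planes.

\begin{lemma}\label{le:plane}
Let $n\ge5$, let $\A\subseteq\Sym^n$ be definite of rank at least four, and let $B\in\A$ satisfy $i_+(B),i_-(B)\ge2$. Then there are a nonsingular $B'\in\A$ with $i_+(B')\ge i_+(B)$ and a plane $P'$ such that $B'|_{P'}=0$ and $\dim\A|_{P'}=3$.
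\end{lemma}
\begin{proof}
Passing to a subspace that contains $I$ and $B$, we assume $\dim\A=4$.

We first show that $\rho=\max_x\dim\A x$ is at least three, by an argument going back to Flanders \cite{Flanders}. Let $x$ attain the maximum, and let $C_1x,\dots,C_\rho x$ be a basis of $\A x$. Suppose $C\in\A$ and $Cx=0$. For any $y$ and any $\varepsilon\ne0$, the $\rho+1$ vectors
\[
C_1(x+\varepsilon y),\ \dots,\ C_\rho(x+\varepsilon y),\ Cy=\varepsilon^{-1}C(x+\varepsilon y)
\]
are linearly dependent. Letting $\varepsilon\to0$ gives $Cy\in\A x$. Since $C$ is symmetric, its range lies in $\A x\cap x^\perp$. This space has dimension $\rho-1$, because $x\in\A x$. Counting the matrices $C$ gives $4-\rho\le\rho(\rho-1)/2$, so $\rho\ge3$. Thus $G=\{x:\dim\A x\ge3\}$ is the complement of a proper algebraic set.

Choose $x_0\in G\setminus Z(B)$ close to a unit vector of $Z(B)$, and replace $B$ by $B-(B[x_0]/\|x_0\|^2)I$. Then $B$ is nonsingular, $i_\pm(B)$ have not decreased, and $Z(B)$ meets $G$. Since $Z(B)$ contains a basis of $\R^n$ and $n>4$, the matrices $(Bx)(Bx)^T$ with $x\in Z(B)$ do not all lie in $\A$. By Lemma \ref{le:quadric}, we can fix
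\[
x\in Z(B)\cap G\quad\text{with}\quad (Bx)(Bx)^T\notin\A.
\]

Let $H=(Bx)^\perp$. The form $B|_H$ is indefinite of rank $n-2\ge3$. We define two proper subspaces of $H$. The first is
\[
Y_1=\{y\in H: C[x,y]=0\text{ for all }C\in\A\text{ with }C[x]=0\}.
\]
It contains $x$, and it is proper because $\dim(\A x\cap x^\perp)\ge2$. For the second, note that $\{C\in\A:Cx=0\}$ has dimension at most one. If it is zero, let $Y_2=\{0\}$. If it is spanned by $C_0\ne0$, let $Y_2=H\cap\ker C_0$. This is proper because $C_0$ is not a multiple of $(Bx)(Bx)^T$.

By Lemma \ref{le:quadric} applied to $B|_H$, there is $y\in H\cap Z(B)$ outside $Y_1\cup Y_2$. The plane $P=\spn\{x,y\}$ satisfies
\begin{equation}\label{eq:P}
B|_P=0,\qquad \dim\A|_P\ge2,\qquad MP\ne\{0\}\ \text{ for all }0\ne M\in\A.
\end{equation}
If $\dim\A|_P=3$, we are done.

Suppose $\dim\A|_P=2$. By simultaneous diagonalization, $P$ has a basis $u,v$ with $M[u,v]=0$ for all $M\in\A$. The map $M\mapsto(M[u],M[v])$ sends $\A$ onto $\R^2$. Let $B,C$ be a basis of its kernel. By \eqref{eq:P}, the two linear functionals
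\[
\delta_M(\xi,\eta)=M[\xi,v]+M[u,\eta],\qquad M=B,C,
\]
are independent. Fix $\xi,\eta$ with $\delta_B(\xi,\eta)=0$ and $\delta_C(\xi,\eta)=1$. Put $u_\varepsilon=u+\varepsilon\xi$ and $v_\varepsilon=v+\varepsilon\eta$, and define $T_\varepsilon:\A\to\R^3$ by
\[
T_\varepsilon(M)=\big(M[u_\varepsilon],\ M[v_\varepsilon],\ \varepsilon^{-1}M[u_\varepsilon,v_\varepsilon]\big).
\]
As $\varepsilon\to0$, these maps converge to $M\mapsto(M[u],M[v],\delta_M(\xi,\eta))$, which is surjective with kernel $\R B$. So for small $\varepsilon\ne0$, the map $T_\varepsilon$ is surjective and its kernel contains a matrix $B'$ close to $B$. Take $P'=\spn\{u_\varepsilon,v_\varepsilon\}$.
\end{proof}

For the upper bound we need a convexity criterion that places no condition on the largest eigenvalue. The idea of deducing convexity from a continuous choice of vectors is taken from \cite{GJK}, and the use of inertia indices from \cite{Agrachev}.

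\begin{lemma}\label{le:second}
Let $3\le d<k$, and let $I,A_1,\dots,A_d\in\Sym^k$ be linearly independent. If $\lambda_2(A(t))=\lambda_d(A(t))$ for all $t\in\R^d$, then $W=W(\R^k)$ is convex.
\end{lemma}
\begin{proof}
The set $W$ is compact and lies in no affine hyperplane. If it is not convex, then the open set $\operatorname{int}(\conv W)\setminus W$ contains a point $y$. Put
\[
M(t)=A(t)-(t^Ty)I,\qquad \Gamma=\{t:\lambda_2(M(t))\le0\},\qquad \Sigma=\Gamma\cap\Sph^{d-1}.
\]
Since $y$ is interior to $\conv W$, we have $\lambda_1(M(t))>0$ for $t\ne0$. Since $\lambda_2(M(t))=\lambda_3(M(t))$, inequality \eqref{eq:weyl} shows that $\Gamma$ is a closed convex cone.

We may assume that $\Sigma$ is empty or contractible. Indeed, if $t_0\in\Sigma$, replace $y$ by $y+\varepsilon t_0$ with $\varepsilon>0$ small. Then $\lambda_2(M(t_0))<0$ and $\lambda_2(M(-t_0))=-\lambda_{k-1}(M(t_0))>0$. The new set $\Sigma$ contains $t_0$ but not $-t_0$, so it contracts to $t_0$ along great circles.

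On $\Sigma$ the largest eigenvalue of $M(t)$ is simple, so it has a continuous unit eigenvector $e(t)$. By the Stone--Weierstrass theorem, there is a polynomial map $v:\R^d\to\R^k$ with $\|v(t)-e(t)\|<1/2$ on $\Sigma$. Let $M(t)_+$ be the positive part of $M(t)$, which is continuous and semialgebraic in $t$. For $t\notin\Gamma$ its rank is at least $d$. Hence the semialgebraic set
\[
\{z-v(t):\ t\in\Sph^{d-1}\setminus\Sigma,\ M(t)_+z=0\}
\]
has dimension at most $(d-1)+(k-d)<k$. Choose $w$ outside it with $\|w\|<1/2$. Then $M(t)_+(v(t)+w)\ne0$ on $\Sph^{d-1}\setminus\Sigma$. The same holds on $\Sigma$, since $e(t)^T(v(t)+w)>0$ there.

Normalizing this vector gives a continuous map $s:\Sph^{d-1}\to\Sph^{k-1}$ with
\[
t^T\big(F(s(t))-y\big)=M(t)[s(t)]>0.
\]
So $t\mapsto F(s(t))-y$ is homotopic in $\R^d\setminus\{0\}$ to the inclusion of $\Sph^{d-1}$. On the other hand, $s$ is null-homotopic because $d<k$, and $F-y$ maps $\Sph^{k-1}$ into $\R^d\setminus\{0\}$. This is a contradiction.
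\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounds}]
Write $p=p(\A)$. If $p\le2$, the lower bound follows from Lemma \ref{le:count}. If $p\ge3$, then $n\ge5$. We apply Lemma \ref{le:plane} to a matrix attaining $p$, and Lemma \ref{le:face} gives $\kappa(\A)\ge i_+(B')+1\ge p+1$.

For the upper bound, let $k=\dim V\ge p+r-1$, so that $k\ge r$. Put $d'=\dim\A|_V-1\le r-1$. If $d'\le2$, Theorem \ref{th:polyak} applies. Let $d'\ge3$. If $\lambda_2(A|_V)>c>\lambda_{d'}(A|_V)$ for some $A\in\A$ and $c\in\R$, then
\[
i_-(cI-A)\ge2,\qquad i_+(cI-A)\ge k-d'+1\ge p+1,
\]
which is impossible. Hence Lemma \ref{le:second} applies to $\A|_V$, and $\Omega(V)$ is convex.
\end{proof}

\section{A converse of the extended Polyak's theorem}

Two classes of spaces appear in the classification.

\begin{definition}
A space $\A\subseteq\Sym^n$ is an \emph{arrow space} if $\A=\R Q+\{e\circ a:a\in U\}$ for some $Q\succ0$, some $e\ne0$ and some subspace $U\subseteq\R^n$. It is a \emph{Clifford space} if, after a congruence, it has a basis $I,A_1,\dots,A_d$ with
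\begin{equation}\label{eq:clifford}
A_i^2=I,\qquad A_iA_j=-A_jA_i\quad(i\ne j).
\end{equation}
\end{definition}

\begin{theorem}\label{th:main}
Let $\A\subseteq\Sym^n$ be definite of rank $r\ge4$.
\begin{itemize}
\item[(i)] If $\A$ is an arrow space, then $\kappa(\A)=r$.
\item[(ii)] If $\A$ is not an arrow space, then $\kappa(\A)\ge n/2+1$.
\item[(iii)] Equality holds in (ii) if and only if $\A$ is a Clifford space and
\begin{equation}\label{eq:hopf}
(r,n)\notin\{(4,4),\ (6,8),\ (10,16)\}.
\end{equation}
\end{itemize}
\end{theorem}

The convexity asserted in (i) is essentially \cite[Theorem 2.8]{BDS}. The new statements are (ii) and (iii). We divide the proof into three lemmas. The first includes the classical description of spaces of forms of rank at most two.

\begin{lemma}\label{le:arrow}
Let $n\ge4$, and let $\A\subseteq\Sym^n$ be definite of rank $r\ge4$. Then $\A$ is an arrow space if and only if $p(\A)=1$. Otherwise $p(\A)\ge n/2$.
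\end{lemma}
\begin{proof}
Restricting $B=sQ+e\circ a$ to $e^\perp$ shows that $i_-(B)\le1$ for $s\ge0$ and $i_+(B)\le1$ for $s\le0$. So arrow spaces have $p(\A)=1$. If $p(\A)\ge2$, adding a small multiple of $I$ to a matrix attaining $p(\A)$ gives a nonsingular $B\in\A$ with $i_\pm(B)\ge2$. One of $\pm B$ shows that $p(\A)\ge n/2$.

Now let $p(\A)=1$. Then $\lambda_2=\lambda_3=\lambda_{n-1}$ on $\A$. This function is positively homogeneous and odd, and it is subadditive by \eqref{eq:weyl}. So it is linear. Its kernel $\A_0$ satisfies $\A=\R I\oplus\A_0$, and every member of $\A_0$ has $i_\pm\le1$. Since $\dim\A_0\ge3$, some $J\in\A_0$ has rank two. Choose coordinates with $J[x]=2x_1x_2$, and write $C\in\A_0$ as
\[
C=\begin{bmatrix}c_{11}&c_{12}&a^T\\ c_{12}&c_{22}&b^T\\ a&b&D\end{bmatrix}.
\]
The matrix $C+(s-c_{12})J$ has rank at most two. For large $s$, the Schur complement of its leading $2\times2$ block therefore vanishes:
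\[
(c_{11}c_{22}-s^2)D=c_{22}aa^T-2s\,a\circ b+c_{11}bb^T.
\]
Comparing coefficients gives $D=0$, $a\circ b=0$ and $c_{22}aa^T+c_{11}bb^T=0$. So $C[x]$ is divisible by $x_1$, or is divisible by $x_2$, or depends only on $x_1,x_2$. A real vector space is not a union of three proper subspaces, so one of these alternatives holds on all of $\A_0$. The last one would force $x_1^2+x_2^2\in\A_0$, as $\dim\A_0\ge3$, contrary to $i_+\le1$. Hence $\A$ is an arrow space.
\end{proof}

The next proof uses Stiefel--Whitney classes of eigenvector bundles, a tool developed for quadratic systems in \cite{Agrachev,AL}. We need two published results.
\begin{itemize}
\item[(1)] A real vector bundle over $\Sph^\nu$ can have $w_\nu\ne0$ only if $\nu\in\{1,2,4,8\}$ \cite[Theorem 1]{Milnor}.
\item[(2)] For each $\nu\ge1$ there is a positive integer $\delta(\nu)$ such that $\nu+1$ matrices in $\Sym^{2l}$ satisfying \eqref{eq:clifford} exist if and only if $\delta(\nu)$ divides $l$. Moreover, $\delta(\nu)=\nu$ for $\nu=1,2,4,8$ \cite[Section 3]{FKM}.
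\end{itemize}

\begin{lemma}\label{le:cliff}
Let $\A\subseteq\Sym^n$ be a Clifford space of rank $r\ge4$. Then $\A$ is not an arrow space. If \eqref{eq:hopf} holds, then $\kappa(\A)\le n/2+1$. Otherwise $\kappa(\A)=n+1$.
\end{lemma}
\begin{proof}
Put $\nu=d-1=r-2\ge2$. For $t\in\Sph^\nu$ we have $A(t)^2=I$. Let $E_t=\ker(A(t)-I)$. If $t'$ is a unit vector orthogonal to $t$, then $A(t')$ interchanges $E_t$ and $E_{-t}$. So $n=2l$, and the spaces $E_t$ form a vector bundle $E$ of rank $l$ over $\Sph^\nu$. Also $p(\A)=l\ge2$, so $\A$ is not an arrow space. For unit vectors $x$ we have $\|F(x)\|\le1$, and $F(x)=t$ if $x\in E_t$.

Let $\dim V=l+1$. Then $V$ meets every $E_t$ nontrivially, so $W(V)$ contains $\Sph^\nu$ and lies in the unit ball. Suppose that it misses a point $y$ with $\|y\|<1$. On the projective space $\mathbb P(V)\cong\R P^l$, define
\[
g:\mathbb P(V)\to\Sph^\nu,\qquad g(\R x)=\frac{F(x)-y}{\|F(x)-y\|}\quad(\|x\|=1).
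\]
For $t=g(\R x)$ we have $A(t)[x]>t^Ty>-1$. Hence $(I+A(t))x$ is a nonzero vector of $E_t$. This embeds the tautological line bundle $\gamma$ in $g^*E$, so that $g^*E\cong\gamma\oplus E'$ with $E'$ of rank $l-1$.

The mod $2$ cohomology ring of $\mathbb P(V)$ is $\mathbb Z_2[h]/(h^{l+1})$, and $w(\gamma)=1+h$. By the Whitney formula,
\[
w(E')=\big(1+g^*w_\nu(E)\big)(1+h+\cdots+h^l).
\]
Since $w_l(E')=0$, we must have $\nu\le l$ and $g^*w_\nu(E)=h^\nu\ne0$. By (1), $\nu\in\{2,4,8\}$. Moreover $h^{2\nu}=g^*(w_\nu(E)^2)=0$, so $l<2\nu$. By (2), $l=\nu$, that is, \eqref{eq:hopf} fails. Thus under \eqref{eq:hopf}, $W(V)$ is the whole unit ball for every $V$ of dimension $l+1$.

If \eqref{eq:hopf} fails, then $l=\nu$. Suppose $F(x)=0$ for a unit vector $x$, and write $x=x_++x_-$ with $A_dx_\pm=\pm x_\pm$. From $A_d[x]=0$ we get $\|x_+\|=\|x_-\|\ne0$. The vectors $A_1x_+,\dots,A_\nu x_+$ form an orthogonal basis of $\ker(A_d+I)$. So the equations $0=A_i[x]=2x_-^TA_ix_+$, $i\le\nu$, give $x_-=0$, a contradiction. Hence $W(\R^n)$ contains $\Sph^\nu$ but not $0$.
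\end{proof}

\begin{lemma}\label{le:rigid}
Let $\A\subseteq\Sym^{2l}$ be definite of rank $r\ge4$ and not an arrow space. If $\kappa(\A)=l+1$, then $\A$ is a Clifford space.
\end{lemma}
\begin{proof}
Put $n=2l$. Lemma \ref{le:count} gives $l\ge3$, and Theorem \ref{th:bounds} gives $p(\A)\le l$. If $\lambda_j(A)>\lambda_{j+1}(A)$ for some $A\in\A$ and $2\le j\le n-2$, then $p(\A)\ge\max\{j,n-j\}$, so $j=l$. Therefore, on $\A$,
\begin{equation}\label{eq:ab}
\lambda_2=\cdots=\lambda_l=:\alpha,\qquad \lambda_{l+1}=\cdots=\lambda_{n-1}=:\beta.
\end{equation}
By \eqref{eq:weyl}, $\alpha$ is subadditive. Since $\beta(A)=-\alpha(-A)$, the function $\beta$ is superadditive and $\alpha-\beta$ is a seminorm. It is not identically zero, since $p(\A)\ge2$ by Lemma \ref{le:arrow}. So $\alpha>\beta$ on a dense subset of $\A$. We shall show that no $A\in\A$ satisfies
\begin{equation}\label{eq:outlier}
\lambda_1(A)>\alpha(A)>\beta(A).
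\end{equation}

\emph{Step 1. If $A$ satisfies \eqref{eq:outlier}, then every member of $\A$ acts as a scalar on the $(l-1)$-dimensional space $N=\ker(A-\alpha(A)I)$.}

Let $B=\alpha(A)I-A$, so that $i_+(B)=l$, $i_-(B)=1$ and $\beta(B)=0$. If the claim fails, some unit vector $u\in N$ is not an eigenvector of some $C_1\in\A$. Subtracting a multiple of $I$, we assume $C_1[u]=0$. Since $r\ge4$, there is $C_2\in\A$ with $C_2[u]=0$ such that $B,C_1,C_2$ are independent. Put $a_i=C_iu$. Then $a_i^Tu=0$ and $a_1\ne0$.

Let $v\in Z(B)\setminus\R u$ and $P=\spn\{u,v\}$. Then $B|_P=0$ and $\dim(BP)\le1$. Since $\kappa(\A)<l+2$, Lemma \ref{le:face} shows that $I,C_1,C_2$ are dependent on $P$. This means that $(a_2^Tv)C_1[v]=(a_1^Tv)C_2[v]$, which also holds for $v\in\R u$. By Lemma \ref{le:quadric}, there is $c\in\R^n$ with
\begin{equation}\label{eq:cubic}
(a_2^Tv)C_1[v]-(a_1^Tv)C_2[v]=(c^Tv)B[v]\qquad\text{for all }v\in\R^n.
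\end{equation}
If $a_2=\theta a_1$, then the irreducible form $B$ divides $\theta C_1-C_2$, contrary to independence. So $a_1,a_2$ are independent. As $i_+(B)\ge3$, the form $B$ does not vanish identically on $\{a_1,a_2\}^\perp$. Restricting \eqref{eq:cubic} to this subspace gives $c=c_1a_2-c_2a_1$ for some $c_1,c_2\in\R$. Hence
\[
(a_2^Tv)\,(C_1-c_1B)[v]=(a_1^Tv)\,(C_2-c_2B)[v].
\]
By unique factorization, $C_i-c_iB=e\circ a_i$ for one vector $e$ and $i=1,2$. Consequently, for every $a\in\spn\{a_1,a_2\}$, we have $e\circ a\in\A$ and $(e\circ a)u=a$.

Take $z$ with $B[z]<0$, and take $0\ne a\in\spn\{a_1,a_2\}$ with $a^Tz=0$. The matrix $B'=B+e\circ a$ satisfies
\[
B'u=a,\qquad B'[u]=B'[u,z]=0,\qquad B'[z]<0.
\]
Choose $z'$ with $a^Tz'\ne0$. Adding a multiple of $z$ to it, we arrange $B'[z,z']=0$. Then $B'$ is indefinite on $\spn\{u,z'\}$, and this plane is $B'$-orthogonal to $z$. So $i_-(B')\ge2$, that is, $\beta(B')<0$. However, $\beta(B')\ge\beta(B)+\beta(e\circ a)=0$. This contradiction proves the claim.

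\emph{Step 2. No $A\in\A$ satisfies \eqref{eq:outlier}.}

Suppose $A$ does, and let $\chi(M)$ be the scalar by which $M\in\A$ acts on $N$. Since $\dim N\ge2$, \eqref{eq:ab} gives $\chi(M)\in\{\alpha(M),\beta(M)\}$. Join $A$ to $-A$ by a path in $\A\setminus\R I$. We have $\chi=\alpha$ at $A$ and $\chi=\beta$ at $-A$. By connectedness, the path contains a nonscalar $C$ with $\chi(C)=\alpha(C)=\beta(C)$. Changing its sign if necessary, we assume $\lambda_1(C)>\alpha(C)$.

Since $\alpha(-C)=-\alpha(C)$, subadditivity gives $\alpha(C+M)=\alpha(C)+\alpha(M)$ for all $M\in\A$, and likewise for $\beta$. For small $\varepsilon>0$, the matrix $A'=C-\varepsilon A$ thus satisfies
\[
\lambda_1(A')>\alpha(A')=\alpha(C)-\varepsilon\beta(A)>\alpha(C)-\varepsilon\alpha(A)=\beta(A')=\chi(A').
\]
Step 1, applied to $A'$, gives a second space $N'$ of dimension $l-1$ on which all members act as scalars. It is orthogonal to $N$, because $\alpha(A')\ne\chi(A')$.

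The plane $R=(N\oplus N')^\perp$ is invariant under $\A$. Acting as a scalar on $R$ imposes two linear conditions. As $r\ge4$, some nonscalar $D\in\A$ acts as a scalar on each of $N$, $N'$ and $R$. It has no simple eigenvalue, so by \eqref{eq:ab} it has two eigenspaces, each of dimension $l$. But for $l\ge3$, no sum of some of the numbers $l-1,l-1,2$ equals $l$. This is a contradiction.

\emph{Step 3.} By Step 2 and density, $\lambda_1=\alpha$ on $\A$, and hence $\lambda_n=\beta$. So every traceless $A\in\A$ satisfies $A^2=\frac1n\operatorname{tr}(A^2)I$. By polarization, an orthonormal basis of the traceless members for the inner product $\frac1n\operatorname{tr}(AB)$ satisfies \eqref{eq:clifford}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
An arrow space has $r\le n+1$ and $p(\A)=1$; for $n=3$ the latter is automatic. So (i) follows from Lemma \ref{le:count} and Theorem \ref{th:bounds}. For $n=3$, Lemma \ref{le:count} gives (ii). For $n\ge4$, (ii) follows from Lemma \ref{le:arrow} and Theorem \ref{th:bounds}. Lemmas \ref{le:cliff} and \ref{le:rigid} then give (iii).
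\end{proof}

Together with Theorem \ref{th:polyak}, this gives a complete list up to dimension $n/2+1$.

\begin{corollary}\label{co:list}
Let $3\le k\le n/2+1$, and let $\A\subseteq\Sym^n$ be definite of rank $r$. Then $\kappa(\A)\le k$ if and only if one of the following holds:
\begin{itemize}
\item[(i)] $r\le3$;
\item[(ii)] $4\le r\le k$ and $\A$ is an arrow space;
\item[(iii)] $r\ge4$, $k=n/2+1$, and $\A$ is a Clifford space satisfying \eqref{eq:hopf}.
\end{itemize}
\end{corollary}

\begin{remark}
Both bounds in Theorem \ref{th:bounds} are attained for every $r\ge4$. Arrow spaces have $p(\A)=1$ and $\kappa(\A)=r$. Clifford spaces satisfying \eqref{eq:hopf} exist in every rank $r\ge 4$, and they have $p(\A)=n/2$ and $\kappa(\A)=n/2+1$.
\end{remark}

\begin{example}
On $\R^{4j}=\{(z,w):z,w\in\mathbb C^j\}$, the four forms
\[
\|z\|^2,\qquad \|w\|^2,\qquad \operatorname{Re}(z^*w),\qquad \operatorname{Im}(z^*w)
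\]
span a Clifford space. For $j\ge2$, their joint numerical range is convex on every real subspace of dimension $2j+1$, and nonconvex on some real subspace of dimension $2j$. If the last form is deleted, the threshold drops to three. For $j=1$ they define the complex Hopf map, which is the first exception in \eqref{eq:hopf}.
\end{example}

\section{The threshold for Yuan's lemma and its application}

Following \cite{JLL}, a cone $K\subseteq\R^n$ is regular if $K\cup(-K)$ is a subspace, and $\dim K$ denotes the dimension of that subspace. For $r\le3$ and $k=3$, assertion (b) below is the extension of Yuan's lemma in \cite{SX}.

\begin{theorem}\label{th:yuan}
Let $\A\subseteq\Sym^n$ be definite and let $k\ge2$. The following are equivalent:
\begin{itemize}
\item[(a)] $k\ge\kappa(\A)$.
\item[(b)] Whenever $K$ is a regular cone with $\dim K\ge k$, and $B_1,\dots,B_m\in\A$ satisfy $\max_iB_i[x]\ge0$ on $K$, there is $t\in\Delta_m$ with $\sum_it_iB_i[x]\ge0$ on $K$.
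\end{itemize}
\end{theorem}
\begin{proof}
Proof of $(a)\rightarrow(b)$. We use the separation argument of \cite{SX}. The set $\{(B_1[x],\dots,B_m[x]):x\in K\}$ is a linear image of $\Omega(K\cup(-K))$, so it is a convex cone. It misses the open negative orthant. The normal of a separating hyperplane, suitably scaled, is the required $t$.

Proof of $(b)\rightarrow(a)$. Let $k<\kappa(\A)$. There are a $k$-dimensional subspace $V$, unit vectors $x_j\in V$, and a convex combination $y=\sum_j\theta_jF(x_j)\notin W(V)$. Choose $\varepsilon>0$ with $\|F(x)-y\|_\infty>\varepsilon$ for all unit $x\in V$. Let $B_1,\dots,B_m$ be the $m=2d$ matrices $\pm(A_i-y_iI)-\varepsilon I$. Then
\begin{equation}\label{eq:bad}
\max_iB_i[x]>0\quad(0\ne x\in V),\qquad \sum_j\theta_jB_i[x_j]=-\varepsilon\quad(i=1,\dots,m).
\end{equation}
By the second relation, no convex combination of the $B_i$ is nonnegative on $V$. So (b) fails for $K=V$.
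\end{proof}

We now turn to the problem
\begin{equation}\label{eq:NLP}\tag{NLP}
\min\{f(x):\ g_i(x)\le0,\ i=1,\dots,m;\ \ h_j(x)=0,\ j=1,\dots,q\}
\end{equation}
with twice continuously differentiable data on $\R^n$. Let $L=f+\sum_i\lambda_ig_i+\sum_j\mu_jh_j$, and let $\Lambda(x^*)$ be the set of Lagrange multipliers at $x^*$. The critical cone $C(x^*)$ consists of the $v$ with $\nabla f(x^*)^Tv\le0$, $\nabla g_i(x^*)^Tv\le0$ for all active $i$, and $\nabla h_j(x^*)^Tv=0$ for all $j$.

Suppose that the Mangasarian--Fromovitz constraint qualification (MFCQ) holds at a local minimizer $x^*$. Then $\Lambda(x^*)$ is a nonempty polytope \cite{Gauvin}, and by \cite[Proposition 5.48]{BS},
\begin{equation}\label{eq:soc}
\max_{(\lambda,\mu)\in\Lambda(x^*)}v^T\nabla_x^2L(x^*,\lambda,\mu)v\ge0\qquad\text{for all }v\in C(x^*).
\end{equation}

\begin{theorem}\label{th:soc}
Let $\A\subseteq\Sym^n$ be definite and let $2\le k\le n-1$. Then (a) is equivalent to:
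\begin{itemize}
\item[(c)] Let $x^*$ be a local minimizer of any problem \eqref{eq:NLP} such that MFCQ holds at $x^*$ and $\nabla_x^2L(x^*,\lambda,\mu)\in\A$ for all $(\lambda,\mu)\in\Lambda(x^*)$. Then, for every regular cone $K\subseteq C(x^*)$ with $\dim K\ge k$, a single multiplier satisfies $v^T\nabla_x^2L(x^*,\lambda,\mu)v\ge0$ for all $v\in K$.
\end{itemize}
\end{theorem}
\begin{proof}
Proof of $(a)\rightarrow(c)$. The maximum in \eqref{eq:soc} is attained at a vertex of $\Lambda(x^*)$. As in \cite{Haeser,SX}, apply (b) to the Hessian matrices at the vertices and take the corresponding convex combination of multipliers.

Proof of $(c)\rightarrow(a)$. Let $k<\kappa(\A)$, and take $V$ and $B_i$ as in \eqref{eq:bad}. Choose a unit vector $e\perp V$, and consider
\[
\min\{e^Tx:\ \tfrac12B_i[x]-e^Tx\le0,\ i=1,\dots,m;\ \ x\in V\oplus\R e\},
\]
where the last condition is written as independent linear equations. At $x^*=0$, MFCQ holds with the direction $e$. The critical cone is $V$, and the Hessian matrices of the Lagrangian are $\sum_i\lambda_iB_i$ with $\lambda\in\Delta_m$. None of them is nonnegative on $V$.

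It remains to check that $0$ is a local minimizer. Suppose that feasible points $z_s\to0$ satisfy $e^Tz_s<0$. Then $\frac12\max_iB_i[z_s]\le e^Tz_s<0$, so $e^Tz_s=O(\|z_s\|^2)$. Any limit point $v$ of $z_s/\|z_s\|$ lies in $V$ and satisfies $\max_iB_i[v]\le0$. This contradicts \eqref{eq:bad}.
\end{proof}

\begin{remark}
Theorem \ref{th:soc} and Corollary \ref{co:list} show how far the assumption of \cite{SX} can be relaxed by admitting more generators with a positive definite combination. For $k=3$ no further generator is possible. For $4\le k\le(n+1)/2$ only arrow spaces of rank at most $k$ are added. Clifford spaces of rank at least four first become admissible at $k=n/2+1$.
\end{remark}

\section{The threshold for S-lemma and its application}

The S-lemma of \cite{SX} concerns families generated by three matrices with a positive definite combination. The same threshold decides when it extends to larger rank.

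\begin{theorem}\label{th:slemma}
Let $\A\subseteq\Sym^n$ be definite and let $k\ge2$. Then (a) is equivalent to:
\begin{itemize}
\item[(d)] Let $V$ be a subspace with $\dim V\ge k$, let $B_0,\dots,B_m\in\A$ and $\beta_0,\dots,\beta_m\in\R$, and let some $\bar x\in V$ satisfy $B_i[\bar x]<\beta_i$ for $i=1,\dots,m$. If
\[
x\in V,\ B_i[x]\le\beta_i,\ i=1,\dots,m\ \Longrightarrow\ B_0[x]\ge\beta_0,
\]
then there is $t\in\R^m$, $t\ge0$, with $(B_0+\sum_it_iB_i)|_V\succeq0$ and $\beta_0+\sum_it_i\beta_i\le0$.
\end{itemize}
\end{theorem}
\begin{proof}
Proof of $(a)\rightarrow(d)$. The convex set $\{(B_i[x]-\beta_i)_{i=0}^m:x\in V\}$ misses the open negative orthant. So there is a nonzero $(t_0,\dots,t_m)\ge0$ with $\sum_{i=0}^mt_i(B_i[x]-\beta_i)\ge0$ on $V$. Evaluating at $\bar x$ shows that $t_0>0$, and we normalize $t_0=1$. Taking $x=0$, and then scaling $x$ to infinity, gives the two conclusions.

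Proof of $(d)\rightarrow(a)$. Let $k<\kappa(\A)$, and take $V$ and $B_1,\dots,B_m$ as in \eqref{eq:bad}. Put $\beta_1=\cdots=\beta_m=1$, $\bar x=0$ and $B_0=-I$. By the first relation in \eqref{eq:bad}, the constraints define a bounded subset of $V$. So the implication in (d) holds for some $\beta_0$. By the second relation, $\sum_j\theta_j(B_0+\sum_it_iB_i)[x_j]<0$ for every $t\ge0$. Hence (d) fails.
\end{proof}

As an application, consider a homogeneous problem with any number of bilateral constraints and with additional linear equations:
\begin{equation}\label{eq:QP}
\min\{B_0[x]:\ \underline\beta_i\le B_i[x]\le\overline\beta_i,\ i=1,\dots,m;\ \ Gx=0\}.
\end{equation}

\begin{corollary}
Let $B_0,\dots,B_m$ belong to a definite space $\A$, and let $\operatorname{rank}G\le n-\kappa(\A)$. Suppose that \eqref{eq:QP} has a finite optimal value, and that some feasible point satisfies all the inequalities strictly. Then this value equals
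\[
\max\Big\{\sum_i(\lambda_i\underline\beta_i-\mu_i\overline\beta_i):\ \lambda,\mu\ge0,\ \Big(B_0+\sum_i(\mu_i-\lambda_i)B_i\Big)\Big|_{\ker G}\succeq0\Big\}.
\]
\end{corollary}
\begin{proof}
Apply (d) with $V=\ker G$, the $2m$ one-sided constraints, and $\beta_0$ equal to the optimal value. Weak duality gives the reverse inequality.
\end{proof}

By Theorem \ref{th:bounds}, the corollary applies for $r\ge4$ whenever $\operatorname{rank}G\le n-p(\A)-r+1$. For a Clifford space satisfying \eqref{eq:hopf}, it allows any $n/2-1$ linear equations.

\section{Conclusion}

We have studied the dimension from which a definite space of quadratic forms has a convex joint numerical range on every subspace. This number is the exact threshold for Yuan's lemma, S-lemma and the single-multiplier second-order necessary condition. In rank $r\ge4$, it equals $r$ for arrow spaces and is at least $n/2+1$ otherwise, with equality precisely for the Clifford spaces other than the Hopf maps. For the remaining spaces, Theorem \ref{th:bounds} leaves at most $r-1$ possible values. We have not determined the exact value in that range, nor have we treated spaces without a positive definite member.

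\end{document}
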